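# Sample, Then Shuffle: An Instance-Optimal Distributed Join for Every Similarity Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of finding all similar pairs on a cluster is dominated by the shuffle that brings each pair to a common machine. Sharma, Seshadhri and Goel showed that, for cosine similarity on sparse networks, the structure of the data can make this shuffle nearly linear in size. Other algorithms exploit other structure for other measures. We ask what the cheapest shuffle is for a given measure and a given data set.

We answer this up to a constant factor for every similarity predicate on short records, when the number of machines is at most a small power of the input size. The answer is a fractional covering number. It is attained by an algorithm, SCOUT, that draws a small uniform sample and then routes each record separately. On every input, SCOUT is within a constant factor of any one-shuffle algorithm that works on inputs with nearly the same sample statistics. The competitor may be designed for those statistics, send arbitrarily coded messages, and receive $\sqrt n$ bits of advice about the entire input. The lower bound is unconditional. As an application, joins in every normed space can be computed with the load of an equi-join, at polylogarithmic approximation. Our results concern communication only, and local computation is unrestricted.

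## 1. Introduction

Recommendation, deduplication and link prediction all start by listing the similar pairs in a large collection. When the collection spans many machines, the main expense is moving records so that similar ones meet.

The WHIMP algorithm of Sharma, Seshadhri and Goel [21] was designed around this expense. It finds the large entries of a non-negative product $A^TB$ by gathering each row at one processor, sampling wedges there, and discarding weak candidates with SimHash. Its communication is nearly linear in the input and output. It does require that each row fit on a machine, and the experiments in [21] drop rows with more than 10,000 non-zeros.

WHIMP thus exploits one feature of the data for one similarity measure. We show that a single method exploits every feature visible in a small sample, for every measure, and does so optimally.

### 1.1 Problem Statement

A *record* consists of a name and a value. Similarity is an arbitrary set $H$ of pairs of values, such as the pairs with cosine at least $\tau$ or with small edit distance.

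**Problem 1.1.** Two lists $A$ and $B$ have $n$ records each. A reducer can receive $\varepsilon n$ records from each list. Output the names of all pairs in $A\times B$ whose values lie in $H$, using as few reducers as possible.

Comparing everything with everything takes about $1/\varepsilon^2$ reducers. Linear communication corresponds to $O(1/\varepsilon)$. We want the correct number for the predicate and data at hand.

### 1.2 Challenges

**No geometry.** A general predicate comes with no hash family or embedding. The sets of values that should share a reducer may have no short description.

**Overfitting.** Good routing depends on the data, which no machine sees in full. Arbitrary sets cannot simply be fitted to a sample, since a set that avoids the sample may contain all the other records.

**Strong competitors.** WHIMP preprocesses each matrix and ships sketches. Other methods learn a partition from the data. A lower bound for fixed rules that forward whole records says little about either.

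### 1.3 Why previous approaches fall short

**Covering bounds.** Viewing a reducer as a rectangle in the join matrix goes back to Okcan and Riedewald [16] and Afrati et al. [1]. The closest work to ours is by Beame and Rashtchian [7]. They relate load to edge-isoperimetry for edge-transitive similarity graphs. Their routing rules do not depend on the data and must forward whole points, and they ask for a lower bound on bits.

**Hashing and filtering.** Hu, Yi and Tao [11] give output-sensitive parallel joins, using locality-sensitive hashing in high dimensions. McCauley and Silvestri [12] adapt this to local density, and LSF-Join [19] handles heavy rows. Each method needs a suitable family of hashes or filters, and these works do not show that the family is the best one for the data.

**Near neighbor search.** Panigrahy, Talwar and Wieder [17] derive cell-probe lower bounds from expansion. Their matching upper bound is for random inputs on symmetric graphs. Andoni and Razenshteyn [4] reduce worst-case data to random data in Euclidean space. Andoni et al. [3] treat general norms by spectral partitioning. These results do not determine the cost of a general predicate on a given data set.

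### 1.4 Results

**A characterization.** We assign to every input $I$ a covering number $P(I)$. SCOUT uses $O(P(I))$ reducers on $I$. Every one-shuffle algorithm that works on the inputs resembling $I$ needs $\Omega(P(I))$ reducers (Theorem 4.1). The constants are absolute. So coding, global preprocessing of each list, and short advice together gain only a constant factor over a uniform sample.

**Applications.** For every norm on $\mathbb R^D$, we obtain load $O(n/p+\sqrt{\mathrm{OUT}/p})$ on $p$ reducers. Here OUT counts the pairs within $O(\log D\log^2p)$ times the join radius. We also show that for the problem solved by WHIMP, heavy rows force a polynomial overhead on every algorithm in our model.

## 2. Problem Formulation

Throughout, $n$ exceeds an absolute constant, and
$$T=n^{1/30},\qquad \eta=1/T,\qquad 1/T\le\varepsilon\le1 .$$
Values lie in $U=\{0,1\}^d$ with $d\le T$, and $H\subseteq U\times U$ is non-empty. Names have $\lambda\ge8\log_2n$ bits and are distinct within a list. For an input $I=(A,B)$, let $\mu_A$ and $\mu_B$ be the empirical distributions of the values.

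**The computational model.** A *one-shuffle algorithm* with $p$ reducers and load $L$ has shared randomness and three stages.

1. An advice string of $\lfloor\sqrt n\rfloor$ bits is broadcast. It may be any function of $(A,B)$.
2. Each reducer receives two $L$-bit messages. One is any function of $A$ and the advice. The other is any function of $B$ and the advice.
3. Each reducer outputs at most $n^2$ pairs of names.

The algorithm *works* on an input if each similar pair is output with probability at least $1/2$.

We require no precision of a competitor. The model therefore includes methods that generate candidates and verify or count them later, such as distributed wedge sampling [23]. It also includes WHIMP, where the data gathered for a row is computed from $A$ alone or from $B$ alone.

**Covers.** A *box* is a pair of functions $f,g:U\to[0,1]$, read as the probabilities of sending a value to one reducer. Write $\mu(f)=\mathbf E_{x\sim\mu}f(x)$ and $\pi(f,g)=\mathbf E_{(x,y)\sim\pi}f(x)g(y)$. The box is *$\varepsilon$-small* for distributions $(\mu,\nu)$ if $\mu(f)\le\varepsilon$ and $\nu(g)\le\varepsilon$.

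Let $\mathrm{cov}(\mu,\nu)$ be the least total weight $\sum_iw_i$ of a non-negative combination of $\varepsilon$-small boxes with $\sum_iw_if_i(x)g_i(y)\ge1$ on $H$. By linear programming duality,
$$\frac1{\mathrm{cov}(\mu,\nu)}=\min_{\pi}\ \max_{(f,g)\ \varepsilon\text{-small}}\pi(f,g),\tag{1}$$
where $\pi$ ranges over distributions on $H$. The covering number is at least $1$. The box $f=g=\varepsilon$ shows that it is at most $\varepsilon^{-2}$.

**Profiles.** Fix an integer $1\le q\le T$ and a family of at most $2^T$ *tests* $\phi:U^q\times U^q\to[0,1]$. The *profile* $\Phi(\mu,\nu)$ lists their expectations under $\mu^q\times\nu^q$. Put $\Phi(I)=\Phi(\mu_A,\mu_B)$. Distances between profiles are in the maximum norm.

For non-negative unit vectors, tests can measure $\|A^TB\|_1/n^2$, the density of each row, the histogram of similarities, and small subgraph densities. A universal choice is to take all circuits with descriptions shorter than $T$ bits.

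An input *resembles* $I$ if its profile is within $2\eta$ of $\Phi(I)$. Finally, define
$$P(I)=\sup\{\mathrm{cov}(\mu,\nu):\ \|\Phi(\mu,\nu)-\Phi(I)\|\le\eta\}.$$

## 3. High Level Description

**The algorithm.** We do not try to learn $\mu_A$ and $\mu_B$. Suppose an adversary draws the input from a known prior. After seeing a sample, we can compute the predictive distributions of the next records. Conditional entropy can fall only so far, so at some sample size further records are nearly independent.

Two things follow. The predictive distributions have nearly the profile of the input, so they have a good cover. Also, any box chosen from the sample is likely to have its predicted size, however complicated the box is. The minimax theorem then removes the prior. The entropy step is the pinning argument of Montanari [13] and Raghavendra and Tan [18].

**The lower bound.** We draw records from distributions that are hard to cover and plant many similar pairs among them. A short message determines few names, as in the argument of Beame, Koutris and Suciu [6]. To get an exponential tail we use the decomposition into fixed and dense coordinates from [8, 10].

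Next we show that routing based on an entire list is close to routing the planted records one at a time. This gives a direct product bound in the spirit of parallel repetition [20]. It is strong enough for a union bound over the advice. Union bounds of this kind appear in [5, 17].

## 4. The significance of the main theorem

**Theorem 4.1.** Fix the predicate $H$, the tests, $\varepsilon$, and a parameter $\ell\in[1,3\ln n]$. The following hold for every input $I$.

- **[Recall]** SCOUT outputs each similar pair with probability at least $1-e^{-\ell}-e^{-T}$.
- **[Precision]** It outputs only similar pairs.
- **[Cost]** Each reducer receives at most $\varepsilon n$ records from each list. The advice has $o(\sqrt n)$ bits. With probability at least $1-e^{-T}$, there are at most $51\,\ell\,P(I)$ reducers.
- **[Optimality]** Any one-shuffle algorithm with load $L\le\varepsilon n\lambda/8$ that works on all inputs resembling $I$ has more than $P(I)/21$ reducers.

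Take $\ell=1$. On every input, SCOUT then uses at most 1071 times as many reducers as any such competitor, with high probability. SCOUT is a single algorithm for all inputs, while the competitor may be chosen after $I$. Taking $\ell=3\ln n$ finds all similar pairs at once with high probability.

This is instance optimality [9] relative to a class of indistinguishable inputs, as in [2]. Some class is needed, because an algorithm meant for $I$ alone can store the answer. With the universal tests, the class consists of the inputs that no small circuit can tell from $I$ by sampling.

**Scope.** A record has $\lambda+d$ bits, so the two loads agree up to a constant when $d=O(\lambda)$. This holds for logarithmic-size sketches. For longer values they differ by a factor $O(d/\lambda)$.

The theorem needs $n$ to be a large power of $1/\varepsilon$, and we have not optimized the exponent. SCOUT's routing rule comes from a finite game that we do not know how to solve efficiently. The lower bound does not cover multi-round methods that combine algebraic partial results before naming any pair, such as a distributed version of [22].

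## 5. The SCOUT algorithm

For a vector $\hat\Phi$, let $\mathcal C$ be the set of pairs of value lists whose profile is within $\eta/4$ of $\hat\Phi$. Define
$$\hat P=\sup\{\mathrm{cov}(\mu,\nu):\ \|\Phi(\mu,\nu)-\hat\Phi\|\le\eta/2\}.$$
A *sample* is an independent draw from $\mu_A\times\mu_B$. A box *fits* if it is $\varepsilon/2$-small for $(\mu_A,\mu_B)$. Lemma 5.1 below supplies a randomized map $\mathcal D$ from $m=O(T^{11})$ samples to boxes.

> **SCOUT (Sample, COUnt, Transmit)**
>
> **Round 1 (Sample).**
> 1. Draw $\lceil32T^3\rceil$ groups of $q$ samples. Average the tests over the groups to get $\hat\Phi$. Stop if $\mathcal C$ is empty.
> 2. Set $p=\lceil50\,\ell\hat P\rceil$. For each $r\le p$, apply $\mathcal D$ independently to $m$ fresh samples, obtaining $(f_r,g_r)$.
>
> **Round 2 (Count).**
> 1. Compute $\mu_A(f_r)$ and $\mu_B(g_r)$ by summation. Discard the boxes that do not fit.
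>
> **Round 3 (Transmit).** For each remaining $r$:
> 1. Send each record of $A$ with value $x$ to reducer $r$ independently with probability $f_r(x)$. Do the same for $B$ with $g_r$. Send at most $\varepsilon n$ records from either list.
> 2. Output the similar pairs among the records received.

The advice consists of the samples and one bit per box. Every machine reconstructs the boxes from the advice and the shared randomness.

**Lemma 5.1.** If $\mathcal C\neq\emptyset$, there is a randomized map $\mathcal D$ from $m=O(T^{11})$ samples to boxes with the following property. For every input in $\mathcal C$ and every $(x,y)\in H$,
$$\mathbf E\big[f(x)\,g(y)\,\mathbf 1\{(f,g)\text{ fits}\}\big]\ge\frac1{50\hat P}.$$

*Proof.* Put $\xi=T^{-4}/2048$, $R=\lceil8qd/\xi^2\rceil$ and $m=2qR$. Consider the following game. One player picks an input in $\mathcal C$ and a pair in $H$. The other picks a map from $m$ samples to boxes whose values are multiples of $1/n$. The payoff is the expectation in the lemma.

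The game is finite. By the minimax theorem, it suffices to find a good map against each distribution over inputs and pairs. Fix such a distribution.

*Choosing the sample size.* Let $z_i=(a_i,b_i)$, $i\ge1$, be samples from the random input. This sequence is exchangeable. Let $h_t$ be the entropy of $z_{t+1}$ given $z_1,\dots,z_t$, in nats. Then $2d\ge h_0\ge h_1\ge\dots\ge0$. Hence some $t\in\{0,2q,\dots,2q(R-1)\}$ satisfies $h_t-h_{t+2q}\le2d/R$. Our map reads only $Z=(z_1,\dots,z_t)$.

Given $Z$, compare the joint law of $z_{t+1},\dots,z_{t+2q}$ with the product of its marginals. The expected KL divergence is
$$\sum_{i=0}^{2q-1}(h_t-h_{t+i})\le\frac{4qd}{R}\le\frac{\xi^2}{2}.$$
By Pinsker's inequality and concavity, the expected total variation distance is at most $\xi/2$. So with probability at least $1/2$ over $Z$, the distance is at most $\xi$. Fix such a $Z$. On other values of $Z$ the map returns the zero box.

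*Choosing the box.* Let $\mu_Z$, $\nu_Z$ and $\pi_Z$ be the laws of $a_{t+1}$, $b_{t+1}$ and the adversary's pair, given $Z$. For each test, the quantity
$$\mathbf E[\phi(a_{t+1},\dots,a_{t+q};\,b_{t+q+1},\dots,b_{t+2q})\mid Z]$$
is an average of that test's values on inputs in $\mathcal C$. It is therefore within $\eta/4$ of the corresponding entry of $\hat\Phi$. It is also within $\xi\le\eta/4$ of the expectation under $\mu_Z^q\times\nu_Z^q$. Thus $\mathrm{cov}(\mu_Z,\nu_Z)\le\hat P$.

Apply (1) to $\pi_Z$. Divide both functions of the resulting box by $4$, and round them down to multiples of $1/n$. This gives a box, determined by $Z$, with
$$\mu_Z(f),\ \nu_Z(g)\le\frac\varepsilon4,\qquad \pi_Z(f,g)\ge\frac1{16\hat P}-\frac2n .$$

*The box usually fits.* Given $Z$, the random variable $\mu_A(f)$ has mean $\mu_Z(f)$. Its variance is
$$\mathbf E[f(a_{t+1})f(a_{t+2})\mid Z]-\mu_Z(f)^2\le\xi.$$
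The same reasoning applies to $\mu_B(g)$. By Chebyshev's inequality, the box fails to fit with probability at most $32\xi/\varepsilon^2\le\varepsilon^2/64\le1/(64\hat P)$. The payoff is therefore at least
$$\frac12\Big(\frac1{16\hat P}-\frac2n-\frac1{64\hat P}\Big)\ge\frac1{50\hat P},$$
because $\hat P\le T^2$. ∎

*Proof of the first three parts of Theorem 4.1.* By Hoeffding's inequality, $\|\hat\Phi-\Phi(I)\|\le\eta/4$ except with probability $2^{T+1}e^{-4T}\le e^{-2T}$. When this holds, $I\in\mathcal C$ and $\hat P\le P(I)$, so $p\le51\,\ell P(I)$.

Ignore the cap in Round 3 for now. By Lemma 5.1, each reducer independently receives a given similar pair with probability at least $1/(50\hat P)$. All reducers miss the pair with probability at most $e^{-\ell}$. By a Chernoff bound, the cap is exceeded somewhere with probability at most $2pe^{-\varepsilon n/6}\le e^{-2T}$. This proves recall.

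Precision and the load bound hold by construction. The advice has $O(pmd)=O(T^{14}\log n)=o(\sqrt n)$ bits. ∎

## 6. Optimality of SCOUT

Put $K=\lceil n^{3/4}\rceil$ and $\kappa=1/(8T^2)$. Let $\pi$ be a distribution on $H$ with marginals $\pi_1,\pi_2$. Call $(\mu,\nu,\pi)$ *$Q$-hard* if:

1. $\mu\ge\kappa\pi_1$ and $\nu\ge\kappa\pi_2$;
2. every value has mass at least $e^{-2T}$ under both $\mu$ and $\nu$;
3. $\pi(f,g)\le1/Q$ for every box that is $\varepsilon$-small for $(\mu,\nu)$.

The constant box shows that $Q\le T^2$.

**The planted input.** Draw $(x_t,y_t)$ independently for $t=1,\dots,n$. For $t>K$, use $\mu\times\nu$. Each $t\le K$ is *planted* with probability $\kappa$, in which case $(x_t,y_t)\sim\pi$. Otherwise $x_t$ and $y_t$ are drawn independently from $(\mu-\kappa\pi_1)/(1-\kappa)$ and $(\nu-\kappa\pi_2)/(1-\kappa)$. Thus the $x_t$ are i.i.d. from $\mu$, and the $y_t$ are i.i.d. from $\nu$.

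Give the records independent uniform names, and permute each list independently at random. Names collide with probability $o(1)$. We extend the algorithm arbitrarily to such inputs.

**Proposition 6.1.** Suppose $p\le Q/20$ and $L\le\varepsilon n\lambda/8$. Then no one-shuffle algorithm works on every member of a set that contains the planted input with probability $1-o(1)$.

All $o(1)$ terms depend only on $n$. For the next two lemmas, fix the algorithm's random bits and pad the messages to $L=\lfloor\varepsilon n\lambda/8\rfloor$ bits. We run the algorithm with each possible advice string $w$, whether or not it is the correct one.

**Lemma 6.2.** For each $w$ and each reducer $r$, one can define a set of at most $\varepsilon n/2$ records of $A$ *held* by $r$, depending only on $A$, and likewise for $B$, so that the following holds. With probability $1-o(1)$, for all $w$ and $r$, reducer $r$ outputs the names of at most $\sqrt n$ records from each list that it does not hold.

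*Proof.* Let $N=2^\lambda$. Fix $w$, $r$ and the sequence of values in $A$. The message from $A$ partitions the name vectors $\omega\in[N]^n$ into at most $2^L$ classes. We refine each class as follows.

Let $F$ be the remaining part of the class, and suppose it has density at least $2^{-2L}$ in $[N]^n$. Choose a largest set $S\subseteq[n]$ for which some assignment $z$ satisfies
$$\Pr_{\omega\in F}[\omega_S=z]\ge N^{-|S|/2}.$$
The empty set qualifies. Remove the *piece* $\{\omega\in F:\omega_S=z\}$, and declare that on this piece $r$ holds the records in $S$. Repeat while the density condition holds. The leftovers of all classes have total density at most $2^{-L}$, and on them $r$ holds nothing.

A piece has density at least $2^{-2L}N^{-|S|/2}$ and at most $N^{-|S|}$. Hence $|S|\le4L/\lambda\le\varepsilon n/2$. By maximality of $S$, any assignment to $k$ coordinates outside $S$ has probability at most $N^{-k/2}$ within the piece.

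Now fix $B$ as well. The names in $A$ are still uniform. On each piece the reducer's output is fixed, and it contains at most $n^2$ names for $A$. These include the names of $k=\lceil\sqrt n\rceil$ unheld records with probability at most
$$n^k\cdot n^{2k}\cdot N^{-k/2}\le n^{-k}.$$
Treat $B$ symmetrically. The total failure probability is at most $2^{\sqrt n}\cdot2p\,(n^{-k}+2^{-L})=o(1)$. ∎

Let $\alpha_t,\beta_t\subseteq[p]$ be the sets of reducers holding the records with values $x_t$ and $y_t$. Call $t$ a *hit* if it is planted and $\alpha_t\cap\beta_t\ne\emptyset$.

**Lemma 6.3.** For each fixed $w$, there are at least $\kappa K/4$ hits with probability at most $\exp(-n^{0.6})$.

*Proof.* Because the list is randomly permuted, the sequence $(x_t,\alpha_t)_{t\le n}$ is exchangeable. For $t\le K$, let $\mathcal F_t=(x_{<t},\alpha_{<t})$. Call this history *typical* if $\Pr[\alpha_{<t}\mid x_{<t}]\ge e^{-2pK}$. There are at most $2^{pK}$ sequences $\alpha_{<t}$. So some history is atypical with probability at most $K2^{pK}e^{-2pK}\le Ke^{-K}$.

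*A typical history defines small functions.* Given a typical history, the law of $(x_t,\dots,x_n)$ has density at most $e^{2pK}$ relative to $\mu^{n-t+1}$. Its KL divergence from that product is thus at most $2pK$. This divergence is at least the sum of the marginal divergences, and the marginals are equal by exchangeability. So the conditional law $\mu_t$ of $x_t$ satisfies
$$\mathrm{KL}(\mu_t\,\|\,\mu)\le\delta:=3pK/n .$$
By Pinsker's inequality, its total variation distance from $\mu$ is at most $\sqrt\delta$. Since $p\le T^2$, we have $\sqrt\delta=O(Tn^{-1/8})=o(\kappa)$.

Define
$$f_r(x)=\Pr[r\in\alpha_t\mid\mathcal F_t,\ x_t=x],$$
with $f_r(x)=0$ when $\mu_t(x)=0$. Reducer $r$ holds at most $\varepsilon n/2$ records. Exchangeability then gives $\mu_t(f_r)\le(\varepsilon n/2)/(n-K)\le0.6\varepsilon$. Therefore
$$\mu(f_r)\le0.6\varepsilon+\sqrt\delta\le\varepsilon.\tag{2}$$

*An online process.* Generate the values and planted positions as before, but choose the sets one at a time. If the history is typical and $\mu_t(x_t)>0$, draw $\alpha_t$ from its true conditional law given $(\mathcal F_t,x_t)$. Otherwise set $\alpha_t=\emptyset$. Choose $\beta_t$ in the same way from its own history, with independent randomness. Let $g_r$ be the analogue of $f_r$.

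In this process, (2) and hardness bound the probability of a hit at $t$, given the entire past, by
$$\kappa\sum_r\pi(f_r,g_r)\le\frac{\kappa p}{Q}\le\frac\kappa{20}.$$
So the number $X$ of hits satisfies $\mathbf E\,e^X\le(1+(e-1)\kappa/20)^K\le e^{\kappa K/10}$. Markov's inequality gives
$$\Pr_{\text{online}}[X\ge\kappa K/4]\le e^{-3\kappa K/20}.\tag{3}$$

*Comparing the two processes.* Take a sequence that has positive probability in the true process and only typical histories. By the chain rule,
$$\Pr_{\text{true}}[\alpha_{\le K}\mid x_{\le K}]=\Pr_{\text{online}}[\alpha_{\le K}\mid x_{\le K}]\cdot\prod_{t\le K}\frac{\mu_t(x_t)}{\mu(x_t)}.\tag{4}$$
Let $Y_t=\max\{0,\ln(\mu_t(x_t)/\mu(x_t))\}$ at typical histories, and $Y_t=0$ at the others. The second hardness condition gives $Y_t\le2T$. Using $\ln u\le u-1$, at a typical history of the true process we have
$$\mathbf E[Y_t\mid\mathcal F_t]\le\mathrm{KL}(\mu_t\|\mu)+\sum_x\max\{0,\mu(x)-\mu_t(x)\}\le2\sqrt\delta .$$
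Since $e^u\le1+2u$ on $[0,1]$, it follows that $\mathbf E[e^{Y_t/(2T)}\mid\mathcal F_t]\le e^{2\sqrt\delta/T}$. Hence
$$\Pr_{\text{true}}\Big[\sum_tY_t\ge\frac{\kappa K}{20}\Big]\le\exp\Big(\frac{2\sqrt\delta K}{T}-\frac{\kappa K}{40T}\Big)\le\exp\Big(-\frac{\kappa K}{80T}\Big).$$
The same bounds hold for $B$.

In the true process, $\alpha_{\le K}$ is a function of $x_{\le K}$ and of randomness private to $A$: its later values, its names and its permutation. The analogous statement holds for $\beta_{\le K}$. So in both processes, the conditional law of the sets, given the first $K$ pairs and the planted positions, is the product of the two one-sided laws.

Outside the exceptional events, (4) therefore bounds the ratio of true to online probabilities by $e^{\kappa K/10}$. With (3), this gives
$$\Pr_{\text{true}}[X\ge\kappa K/4]\le e^{-\kappa K/20}+2e^{-\kappa K/(80T)}+2Ke^{-K}.$$
The lemma follows because $\kappa K/T\ge n^{0.65}/8$. ∎

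*Proof of Proposition 6.1.* Take a union bound in Lemma 6.3 over the at most $2^{\sqrt n}$ advice strings. A planted pair that is output is either a hit or involves a record that the reducer does not hold. By Lemma 6.2, with probability $1-o(1)$ the number of planted pairs output is at most
$$\kappa K/4+2p\sqrt n=(1/4+o(1))\,\kappa K.$$
The number of planted pairs has second moment at most $2(\kappa K)^2$. By Cauchy–Schwarz, the failure event adds $o(\kappa K)$ to the expected number output. That expectation is thus at most $(1/4+o(1))\kappa K$, for every choice of the algorithm's random bits.

On the other hand, there are at least $0.99\kappa K$ planted pairs with probability $1-o(1)$. An algorithm that works on a set of probability $1-o(1)$ would output at least $(0.495-o(1))\kappa K$ of them in expectation. This is a contradiction. ∎

*Proof of the last part of Theorem 4.1.* Choose $(\mu_0,\nu_0)$ with profile within $\eta$ of $\Phi(I)$ and with $\mathrm{cov}(\mu_0,\nu_0)\ge0.99P(I)$. Let $\pi$ attain the minimum in (1), and let $u$ be uniform on $U$. Set
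$$\mu=(1-2\kappa)\mu_0+\kappa\pi_1+\kappa u,\qquad\nu=(1-2\kappa)\nu_0+\kappa\pi_2+\kappa u .$$
A box that is $\varepsilon$-small for $(\mu,\nu)$ becomes $\varepsilon$-small for $(\mu_0,\nu_0)$ when both functions are multiplied by $1-2\kappa$. So $(\mu,\nu,\pi)$ is $Q$-hard with $Q=0.98P(I)$. Note that $Q/20\ge P(I)/21$.

It remains to show that the planted input resembles $I$ with probability $1-o(1)$. There are four sources of error.

- The profiles of $(\mu,\nu)$ and $(\mu_0,\nu_0)$ differ by at most $4q\kappa\le\eta/2$.
- Redrawing $y_1,\dots,y_K$ from $\nu$ makes all values independent. It changes the input's profile by at most $qK/n=o(\eta)$.
- The expected profile is then within $q^2/n=o(\eta)$ of $\Phi(\mu,\nu)$, since $q^2/n$ bounds the probability that a test samples some record twice.
- Changing one value changes each test's expectation by at most $q/n$. By McDiarmid's inequality, the profile is within $\eta/4$ of its mean except with probability $2^{T+1}\exp(-n/(16T^4))=o(1)$.

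So the distance from $\Phi(I)$ is at most $\eta+\eta/2+\eta/4+o(\eta)\le2\eta$. Proposition 6.1 completes the proof. ∎

## 7. Applications

### 7.1 Every norm

To design a join, it now suffices to show that good boxes exist for known distributions. They need not have short descriptions. We use the following consequence of Naor's spectral gap inequality [14], given in [3].

**Fact 7.1.** There is an absolute constant $C$ with the following property. Take any norm on $\mathbb R^D$, $D\ge2$, and any $\gamma\in(0,1/2)$. Consider a finite weighted graph on points of this space, with loops allowed and all edges of length at most $1$. Then one of the following holds:

- some set $S$ has positive volume, at most half the total, and boundary weight at most $\gamma\,\mathrm{vol}(S)$;
- some ball of radius $C\gamma^{-2}\log D$ contains at least half the volume.

**Corollary 7.2.** Let the values encode points of a $D$-dimensional normed space, and let $H=\{(x,y):\|x-y\|\le1\}$. There is a $c=O(\log D\log^2(2/\varepsilon))$ such that SCOUT works on every input and, with high probability, uses
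$$O\Big(\frac1\varepsilon+\frac{\mathrm{OUT}}{(\varepsilon n)^2}\Big)$$
reducers. Here OUT is the number of pairs in $A\times B$ within distance $c$.

On $p$ reducers this is a load of $O(n/p+\sqrt{\mathrm{OUT}/p})$ records, which is the optimal load of an equi-join [11].

*Proof.* Let $H'$ be the set of pairs within distance $c$, and include its indicator among the tests. Since $\eta\le\varepsilon$, it suffices to prove
$$\mathrm{cov}(\mu,\nu)=O\big(1/\varepsilon+(\mu\times\nu)(H')/\varepsilon^2\big).$$

Given $\pi$, form an undirected graph on $U$ with edge weights $\pi$. Add loops so that each vertex $v$ has volume $\pi_1(v)+\pi_2(v)+\mu(v)+\nu(v)$. The total volume is $4$. Whenever we cut an edge, we replace it by loops to preserve volumes. Put $\gamma=1/(8\log_2(16/\varepsilon))$.

While an unfinished part has volume greater than $\varepsilon$, apply Fact 7.1 to it. In the first case, split off $S$. In the second, consider $\lceil1/\gamma\rceil$ concentric balls, starting from the given one, whose radii increase in steps of $1$. Each edge crosses at most one of their boundaries. The total weight of non-loop edges is at most half the part's volume, so one of these balls $S$ has boundary weight at most $\gamma\,\mathrm{vol}(S)$. Split it off and mark it finished. Choose $c$ to bound the diameter of such balls.

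Charge each cut to the vertices of $S$ in proportion to their volumes. A charge either at least halves the volume of a vertex's part or finishes it. So each vertex is charged at most $\log_2(16/\varepsilon)$ times, and the total weight cut is at most $4\gamma\log_2(16/\varepsilon)=1/2$.

Pack the parts of volume at most $\varepsilon$ into $O(1/\varepsilon)$ groups of volume at most $\varepsilon$. Each group gives an $\varepsilon$-small box. There are at most $4/\varepsilon$ other parts $V$, and each satisfies $V\times V\subseteq H'$. The indicator of $V\times V$ is an $\varepsilon$-small box times the weight
$$\max\{1,\mu(V)/\varepsilon\}\cdot\max\{1,\nu(V)/\varepsilon\}.$$
Altogether, boxes of total weight $O(1/\varepsilon+(\mu\times\nu)(H')/\varepsilon^2)$ cover at least half the mass of $\pi$. Averaging and (1) give the claim. ∎

### 7.2 Low cosine thresholds with heavy rows

We return to the problem of [21]. The instance below uses the noisy hypercube, as do the hashing lower bounds in [5, 17].

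**Corollary 7.3.** Fix $0<\sigma<\tau<1$. Let $k=\lfloor\log_2(1/\sigma)\rfloor+1$, and fix $a\in(\tau^{1/k},1)$. Consider 0/1 vectors with polylogarithmically many non-zeros, where at most $n$ pairs have cosine at least $\sigma$. For large $n$, any one-shuffle algorithm for threshold $\tau$ that has load at most $\varepsilon n\lambda/8$ and works on all such inputs needs more than $\varepsilon^{-1/a}/40$ reducers.

*Proof.* Let $d=\lceil C'\log n\rceil$ for a large constant $C'$. Map $x\in\{0,1\}^d$ to a 0/1 vector with one entry for each ordered $k$-tuple of positions and each $k$-bit pattern. The entry is $1$ when $x$ shows that pattern on those positions. The cosine of two such vectors is the $k$th power of the fraction of positions where the strings agree.

Let $\mu=\nu$ be uniform. To obtain $\pi$, draw $x$ uniformly, let each bit of $y$ agree with $x$ independently with probability $a$, and condition on cosine at least $\tau$. This event has probability at least $1/2$, and conditioning on it keeps the marginals uniform.

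Before conditioning, the two-function hypercontractive inequality [15] states that $\mathbf E f(x)g(y)\le\|f\|_{2a}\|g\|_{2a}$. Hence $\pi(f,g)\le2\varepsilon^{1/a}$ for every $\varepsilon$-small box, and the triple is $(\varepsilon^{-1/a}/2)$-hard.

Since $\sigma^{1/k}>1/2$, Hoeffding's inequality shows that, with probability $1-o(1)$, only planted pairs have cosine at least $\sigma$. Now apply Proposition 6.1. ∎

At the thresholds $\tau=0.2$ and $\sigma=\tau/4$ of [21], the bound is $\Omega(\varepsilon^{-1.37})$ reducers. As $\tau\to0$ with $\sigma=\tau/4$, the exponent tends to $2$, the exponent of comparing all pairs. A nearly linear shuffle therefore requires an assumption on the data, such as the light rows that WHIMP uses.
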